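# The statistical price of univariate base learners in multi-output boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel gradient boosting predicts many targets while fitting one univariate tree per iteration. We ask how much statistical accuracy this can cost. We consider all methods that see $d$ binary covariates only through $T$ adaptively chosen searches for the best univariate split under a convex criterion. For the squared loss and additive regression functions whose vector coefficients have total norm at most $B$, their minimax error from $n$ observations is of order

$$B\sqrt{\frac{\log d}{n}\Big(\|\Sigma\|+\frac{\operatorname{tr}\Sigma}{\log T}\Big)},$$

where $\Sigma$ is the covariance matrix of the targets. This holds for all bounded targets with a known distribution, provided that $B$ is small, $n$ and $d$ are large, and $T$ lies between an explicit threshold and $d^{1/4}$. A penalized variant of parallel gradient boosting attains the rate. In this model, univariate splits lose only a constant factor for conditional distribution functions, however dense the regular grid. For other problems the loss is polynomial. With polynomially many covariates and at most $d^{1/4}$ splits, we exhibit noiseless $M$-class problems that require order $M^2$ observations with univariate splits, but $M^{3/2}$ up to logarithms with multiclass splits. We also exhibit conditional density problems whose error cannot fall below order $n^{-4/9}$ with univariate splits, although $n^{-2/3}\log n$ is attainable.

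## 1 Introduction

A common way to estimate a conditional distribution is to regress many functions of the label on the covariates. These targets may be threshold indicators, class indicators or basis functions. Boosted trees suit such regressions, but fitting one tree per target is expensive, and multi-output trees require specialized code.

Chapelle, Vayatis, Falissard and Sedki (2026) proposed parallel gradient boosting (PGB) to avoid both costs. Each iteration projects the pseudo-residuals on one direction, fits one univariate tree, and uses that tree to update all targets. They proved convergence in empirical risk for smooth, convex, separable losses. They also observed that the method predicts many quantiles as well as much slower alternatives do. Among the questions they left open are its statistical behavior, the properties of the targets that make it work, and its suitability for multiclass classification.

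Convergence on the training sample does not answer these questions. A covariate can have a weak effect on every target and a strong effect on the targets jointly. A multi-output split adds up this evidence, whereas a univariate split sees one projection at a time. One might hope to recover the evidence through more iterations, adaptive directions, reweighting or deeper trees. We determine how much all such devices together can achieve.

**Contributions.** We study every method that accesses $d$ binary covariates through at most $T$ searches for the best split under a convex criterion. The results are as follows.

- We bound the probability that such a method ever selects a covariate whose effect is spread over many label values with unknown signs (Theorem 1). The searches are exact and may be fully adaptive.
- For the squared loss, we determine the minimax error over additive models of small norm, up to absolute constants (Theorems 2 and 3). The result covers all bounded targets with known law, for large $n$ and $d$ and a range of budgets up to $d^{1/4}$. The decisive property of the targets is their effective rank $r=\operatorname{tr}\Sigma/\|\Sigma\|$. Univariate splits are rate-optimal when $r\le\log T$. Otherwise they lose a factor of order at least $\sqrt{\min(r,\log d)/\log T}$.
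- Threshold indicators on a regular quantile grid have $r\le4$, whatever their number. In contrast, we construct high-dimensional multiclass and conditional density problems in which univariate splits lose a polynomial factor (Theorems 4 and 5).

**Organization of this paper.** Section 2 defines the model and reviews earlier work. Section 3 gives the general lower bound, and Section 4 the algorithm and the minimax theorem. Section 5 draws the consequences for conditional distributions, and Section 6 discusses their scope. The proofs are in the appendix.

## 2 Background

### 2.1 Problem formulation

We observe $n$ independent copies $(\boldsymbol x_i,y_i)$ of a pair $(X,Y)\in\{-1,1\}^d\times\mathbb R$ with law $P$. The $j$-th column of the data is $\boldsymbol x^j\in\{-1,1\}^n$. Any family of $d$ sign-valued base models, such as histogram stumps, can be coded as binary covariates.

The targets are given by a map $\psi:\mathbb R\to\mathbb R^M$. We estimate $f_P(\boldsymbol x)=\mathbb E[\psi(Y)\mid X=\boldsymbol x]$, and the error of $\hat f$ is

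$$\|\hat f-f_P\|_P^2=\int\|\hat f(\boldsymbol x)-f_P(\boldsymbol x)\|^2\,dP_X(\boldsymbol x).$$

Unmarked norms are Euclidean for vectors and spectral for matrices. The letters $c$, $C$ and $d_0$ denote positive absolute constants, and $d\ge3$ throughout.

**Definition 1 (Wrapper).** A *call of width $k$* specifies a nonempty set $J\subset\{1,\dots,d\}$, a matrix $A\in\mathbb R^{k\times n}$ and a convex function $\Psi:\mathbb R^k\to\mathbb R\cup\{+\infty\}$. It returns the smallest index $j\in J$ maximizing $\Psi(A\boldsymbol x^j)$, together with the column $\boldsymbol x^j$. A *wrapper* with budget $T$ and width $k$ receives the labels and a random seed, makes at most $T$ such calls adaptively, and outputs an arbitrary predictor. Its computation is unrestricted.

To see what this covers, take univariate pseudo-residuals $a_i$ and weights $w_i\ge0$, both set to zero outside the current node. The least-squares and Newton gains of splitting on a column $\boldsymbol h$ are, up to constants,

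$$\frac{G_+^2}{H_++\mu}+\frac{G_-^2}{H_-+\mu},\qquad G_\pm=\sum_i a_i\frac{1\pm h_i}2,\quad H_\pm=\sum_i w_i\frac{1\pm h_i}2,$$

with $\mu\ge0$ and $0/0=0$. This is a convex function of $(\langle\boldsymbol a,\boldsymbol h\rangle,\langle\boldsymbol w,\boldsymbol h\rangle)$, so a univariate split is a call of width 2.

PGB with greedy trees is therefore a wrapper of width 2, for any loss, direction rule, depth, subsampling scheme and post-processing. So are one-versus-all and output-coding methods built on such trees. The budget counts all split searches, including those used for tuning. A least-squares split on a $k$-dimensional sketch has width $k+1$. A minimum leaf size is not a convex criterion. It can be enforced by rejecting an answer and calling again, with each attempt counted.

For a class $\mathcal P$ of laws, let $\mathcal E_T(\mathcal P)$ be the infimum of the $\varepsilon$ such that some wrapper with budget $T$ and width 2 has error at most $\varepsilon$ with probability at least $3/4$ under every $P\in\mathcal P$. We define $\mathcal E_\infty(\mathcal P)$ in the same way, allowing all estimators.

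### 2.2 Related works

**Multi-output boosting.** Random output projections were used in boosting by Joly, Wehenkel and Geurts (2019). Iosipoi and Vakhrushev (2022) bound the error of split scores computed from a sketch. Zou and Xu (2026) show that AdaBoost.MH keeps its training-error rate, up to a constant, when one binary classifier per round is shared by all classes. These guarantees, like that of Chapelle et al. (2026), concern the training sample. Brukhim et al. (2021) prove trade-offs for multiclass boosting with an approximate, adversarial weak learner. Our learner is exact, and the obstacle is sampling noise.

**Multi-task learning.** The statistical benefit of a shared support is well understood for estimators with full access to the data (Lounici et al., 2011; Obozinski, Wainwright and Jordan, 2011). Group penalties were used in boosting by Duchi and Singer (2009). Our upper bound combines the usual group Lasso argument with an analysis of random directions. The factor $\sqrt{\log T}$ has a geometric precedent in Brieden et al. (2001), who study how well oracle calls can approximate the radius of a convex body.

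**Lower bounds for greedy trees.** Tan, Klusowski and Balasubramanian (2024) show that greedy trees fail on functions such as parities, where relevant covariates have little or no marginal signal. We borrow their idea of comparing a run with one in which the covariates are exchangeable. In our examples the marginal signal is present, and it can be strong enough for a multi-output split to detect.

**Estimation of conditional distributions.** Izbicki and Lee (2017) reduce conditional density estimation to univariate regressions. Pic et al. (2022) and Kunkel, Trabs and Gneiting (2026) study minimax rates under the continuous ranked probability score (CRPS) and related scores, without restricting the estimator. We know of no earlier minimax rate that accounts for the restriction to univariate splits.

## 3 What a limited number of splits can detect

We first describe the covariates that wrappers find difficult.

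**Definition 2 (Hidden column).** Let $\sigma>0$. A random $\boldsymbol h\in\{-1,1\}^n$ is *$\sigma$-hidden* if its law is a mixture of laws of the following type. The rows are partitioned into blocks, and each block receives an independent uniform sign $\epsilon$. Given these signs, the entries are independent, and $h_i$ has mean $\theta_i$ times the sign of its block. The numbers $\theta_i\in[-1,1]$ are fixed and satisfy $\sum\theta_i^2\le\sigma$ within each block.

Thus $\sigma$ bounds the signal-to-noise ratio of one block. The total signal grows with the number of blocks and can be arbitrarily large. For given $T$ and $k$, write

$$L(m)=\log(mT)+4k\log(11k\log d).$$

**Theorem 1 (Wrappers miss hidden covariates).** *Fix the labels. Place $m\le d/2$ relevant columns at uniformly random distinct positions, and fill the other positions with independent uniform columns. Suppose that each relevant column is $\sigma$-hidden, and that together they are independent of the positions and of the other columns.*

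*For every wrapper with budget $T$ and width $k$, there is a predictor $\hat f_0$, depending only on the labels, the seed, the positions and the irrelevant columns, with the following property. For every $v\ge49$, outside an event of probability at most*

$$\frac{2mTe^{v}}{d}+mT\,(11kv)^{4k}\exp\Big(-\frac{(\sqrt v-6)^2}{1+\sigma}\Big),\tag{1}$$

*no relevant column is returned and the output equals $\hat f_0$. In particular, the exceptional probability is at most $0.01$ if*

$$d\ge d_0,\qquad L(m)\le0.4\log d,\qquad \sigma\le\frac{\log d}{20L(m)}.\tag{2}$$

The bound depends neither on $n$ nor on the number of blocks. For fixed $m$, $k$ and $\sigma$, it shows that finding a relevant covariate with constant probability takes at least $d^{1/(2+\sigma)-o(1)}$ calls.

## 4 A rate-optimal form of parallel gradient boosting

### 4.1 General procedure

**Assumption 1 (Targets).** The law of $Y$ is known. The vector $\psi(Y)$ is centered, has norm at most $R$, and has covariance matrix $\Sigma\ne0$.

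Let $\mathcal P(B)$ be the class of laws with this label distribution such that

$$f_P(\boldsymbol x)=\sum_{j=1}^d x_j\boldsymbol\gamma_j,\qquad \sum_{j=1}^d\|\boldsymbol\gamma_j\|\le B.$$

The law of $X$ is arbitrary, and a constant covariate can serve as an intercept. Let $\mathcal P_1(B)$ be the subclass in which $X$ is uniform and the $\boldsymbol\gamma_j$ are collinear. In $\mathcal P_1(B)$, all $M$ regression functions are multiples of a single function. Set

$$\delta_T=\sqrt{\frac{\log d}{n}\Big(\|\Sigma\|+\frac{\operatorname{tr}\Sigma}{\log\min(T,d)}\Big)},\qquad s=\frac B{\delta_T}.$$

The number $s$ acts as an effective sparsity.

**Assumption 2 (Sample size).** $n\ge R^2\log^2d/\operatorname{tr}\Sigma$.

**Assumption 3 (Budget).** $s\ge1$ and $T\ge C_\star(s\log d)^2$, where $C_\star\ge3$ is a sufficiently large absolute constant.

We use the spherical directions that Chapelle et al. (2026) consider in their Appendix B, and we replace the line search by a penalized refit. Let $\Omega=\Sigma+(\operatorname{tr}\Sigma/\log d)\mathbf I_M$, $\|\boldsymbol\gamma\|_\Omega=\|\Omega^{1/2}\boldsymbol\gamma\|$ and $\lambda=26\sqrt{\log d/n}$. The objective is

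$$\mathcal O(\boldsymbol\gamma)=\frac1{2n}\sum_{i=1}^n\Big\|\psi(y_i)-\sum_jx_{ij}\boldsymbol\gamma_j\Big\|^2+\lambda\sum_j\|\boldsymbol\gamma_j\|_\Omega .$$

**Algorithm 1 (Penalized parallel gradient boosting).** Start from $g_0=0$. For $t=1,\dots,T$:

1. Draw $\boldsymbol\beta_t\sim\mathcal N(0,\mathbf I_M)$.
2. Find $j_t$ maximizing $\big|\sum_ix_{ij}\langle\boldsymbol\beta_t,\psi(y_i)-g_{t-1}(\boldsymbol x_i)\rangle\big|$.
3. Minimize $\mathcal O$ over coefficients supported on $\{j_1,\dots,j_t\}$, and let $g_t$ be the resulting predictor.

Each iteration makes one call of width 1. The algorithm does not use $B$.

**Theorem 2 (Error of penalized parallel gradient boosting).** *Under Assumptions 1 to 3, for every $P\in\mathcal P(B)$, with probability at least $3/4$,*

$$\|g_T-f_P\|_P^2\le C\Big(B\delta_T+\frac{B^2\log^2d\,\log^3n}{n}\Big).$$

### 4.2 Minimax optimality

The lower bound uses a discretization of the label. Call $N$ a *resolution* of the targets if there is a possibly randomized function $U$ of $Y$, uniform on $\{1,\dots,N\}$, such that $\bar\Sigma=\operatorname{Cov}(\mathbb E[\psi(Y)\mid U])$ satisfies

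$$\operatorname{tr}\bar\Sigma\ge\tfrac14\operatorname{tr}\Sigma,\qquad\|\bar\Sigma\|\ge\tfrac14\|\Sigma\|.$$

A resolution always exists. Indeed, one can cut the randomized probability integral transform of $Y$ into dyadic intervals and apply martingale convergence. The value of $N$ affects only the range of validity of the next theorem.

**Theorem 3 (Minimax error with univariate splits).** *Suppose that Assumptions 1 to 3 hold, and let $N$ be a resolution of the targets. Suppose also that*

$$d\ge\max(d_0,N),\qquad T\le d^{1/4},\qquad B^2\le\|\Sigma\|/N,\qquad n\ge\log^3d\,\log^6n .$$

*Then*

$$cB\delta_T\le\mathcal E_T(\mathcal P_1(B))\le\mathcal E_T(\mathcal P(B))\le CB\delta_T .$$

*Let $r=\operatorname{tr}\Sigma/\|\Sigma\|$. If $r\le\log T$, then $\mathcal E_T(\mathcal P(B))\le C\,\mathcal E_\infty(\mathcal P(B))$. In all cases,*

$$\mathcal E_T(\mathcal P(B))\ge c\sqrt{\frac{\min(r,\log d)}{\log T}}\;\mathcal E_\infty(\mathcal P(B)).$$

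For fixed targets and fixed $0<B\le\sqrt{\|\Sigma\|/N}$, all the conditions hold when $n$ is large, $\log d\le n^{1/4}$ and $C_\star n\log d\le T\le d^{1/4}$.

The rate is that of a single target of variance $\|\Sigma\|$, with the sample size divided by $1+r/\log T$. In this sense, $T$ univariate splits pool the evidence of about $\log T$ targets. Since the lower bound holds on $\mathcal P_1(B)$, even exact proportionality of the regression functions does not improve it.

## 5 Consequences for conditional distributions

### 5.1 Conditional distribution functions

Suppose that $Y$ has a known continuous distribution, and transform it to be uniform on $[0,1]$. Let $\tau_l=l/(M+1)$ and $\psi_l(y)=(\mathbf 1\{y\le\tau_l\}-\tau_l)/\sqrt M$. The error is then the excess CRPS on this scale, discretized on the grid.

Here $R\le1$ and $\operatorname{tr}\Sigma=(M+2)/(6M+6)$. Let $U$ record whether $Y\le1/2$, and put $e_l=\min(\tau_l,1-\tau_l)$. Then $\bar\Sigma$ has rank one, and its trace is the average of the $e_l^2$. The average of the $e_l$ is at least $1/4$, and $e_l\ge\tau_l(1-\tau_l)$. Jensen's inequality therefore gives $\|\bar\Sigma\|=\operatorname{tr}\bar\Sigma\ge\operatorname{tr}\Sigma/4$.

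Hence $N=2$ is a resolution and $r\le4$ for every $M$. Under the conditions of Theorem 3, which allow $B$ up to $1/7$, Algorithm 1 has error $O(B\sqrt{\log d/n})$. This is optimal among all estimators, with constants that do not depend on the grid.

### 5.2 Multiclass classification

The centered indicators of $M$ equiprobable classes have $r=M-1$. The following model shows that the loss can then be polynomial, even without label noise.

Let $M=2^b$ and let $X$ be uniform. For a set $S$ of odd size, write $\operatorname{maj}_S(\boldsymbol x)=\operatorname{sign}\sum_{j\in S}x_j$. An instance consists of disjoint sets $S_1,\dots,S_b$ of size $m$ and a bijection $\pi:\{-1,1\}^b\to\{1,\dots,M\}$. The label is

$$Y=\pi\big(\operatorname{maj}_{S_1}(X),\dots,\operatorname{maj}_{S_b}(X)\big).$$

**Theorem 4 (Separation for multiclass classification).** *Let $b\ge1$, let $m\ge16(b+7)$ be odd, and let $d\ge\max(d_0,2bm)$.*

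1. *If $L=L(bm)\le0.4\log d$ and $n\le mM\log d/(240L)$, every wrapper with budget $T$ and width $k$ has expected accuracy at most $1/M+0.02$ on some instance.*
2. *If $n\ge C(m\sqrt{M\log d}+m\log d+M\log M)$, a wrapper making $bm$ calls of width $M$ has expected accuracy at least $0.9$ on every instance.*
3. *An unrestricted estimator has this accuracy if $n\ge C(bm\log d+M\log M)$.*

For large $M$, with $m=M+1$ and $d=M^8$, the sample sizes compare as follows.

| Access to the covariates | Observations for accuracy $0.9$ |
|---|---|
| At most $M^2$ univariate splits | $\Omega(M^2)$ |
| $O(M\log M)$ multiclass splits | $O(M^{3/2}\sqrt{\log M})$ |
| Unrestricted | $O(M\log^2M)$ |

### 5.3 Conditional densities

Let $X$ be uniform, and let $Y\in[0,1]$ have conditional density

$$p(y\mid\boldsymbol x)=1+\operatorname{maj}_S(\boldsymbol x)\,\chi(y).$$

Here $S$ is an unknown set of given odd size $m$, and $\chi$ is an unknown 1-Lipschitz function with integral zero. We measure the integrated squared error $\iint(\hat p-p)^2\,dy\,dP_X$.

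**Theorem 5 (Separation for conditional densities).** *If $d\ge d_0$ and $L=L(m)\le0.4\log d$, every wrapper with budget $T$ and width $k$ has, on some instance, error at least*

$$c\min\Big\{1,\Big(\frac{m\log d}{nL}\Big)^{2/3}\Big\}$$

*with probability greater than $1/4$. An unrestricted estimator has error at most $C(n^{-2/3}+m\log d/n)$ with probability at least $3/4$ on every instance.*

For $k=2$, $m\asymp n^{1/3}$, $d=n^4$ and $T\le n$, the two rates are $n^{-4/9}$ and $n^{-2/3}\log n$. The lower bound applies to densities obtained by smoothing quantiles boosted with univariate splits, for any grid and bandwidth.

## 6 Discussion

In the additive model studied here, the effective rank of the targets determines the cost of univariate splits. Within the range of Theorem 3, no adaptive choice of directions improves on random spherical directions by more than a constant factor in the worst case.

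This suggests why PGB works well for quantiles. For continuous conditional laws, the pinball pseudo-residuals at the true quantiles have, up to scale, the covariance of Section 5.1. Their effective rank is thus at most 4. Theorems 4 and 5 show that this success need not extend to class labels or densities.

The results have several limits. The lower bounds count split searches rather than running time, and they require fewer searches than covariates, since $d$ calls reveal the whole sample. The constants, especially $d_0$, are large. The upper bound concerns the squared loss, a well-specified additive model and a refitted algorithm that knows $\Sigma$. We do not prove consistency of the original pinball implementation.

## Appendix A: Proofs of theoretical results

Throughout, $V=\log d$.

### A.1 Proof of Theorem 1

Let $P_0$ be the uniform law on $\{-1,1\}^n$. Put $\Lambda(t)=\log\cosh t$ and

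$$\ell_{\boldsymbol a}(\boldsymbol h)=\langle\boldsymbol a,\boldsymbol h\rangle-\sum_i\Lambda(a_i)=\sum_i\log(1+h_i\tanh a_i).$$

We also use the even function

$$I(t)=t\tanh t-\Lambda(t)=t^2\int_0^1z\operatorname{sech}^2(tz)\,dz .$$

On $[0,\infty)$, $I$ increases from $0$ to $\log2$, and $I(t)/t^2$ decreases. The integral gives $2I(t)\ge t^2\operatorname{sech}^2t$. Since $I(1)>1/4$, we also have $I(t)\ge\min(t^2,1)/4$.

The first lemma is an inequality of hypercontractive type.

**Lemma 1.** *If $\boldsymbol h$ is $\sigma$-hidden and $q=1+\sigma$, then $\mathbb E\,e^{\ell_{\boldsymbol a}(\boldsymbol h)/q}\le1$ for all $\boldsymbol a\in\mathbb R^n$. Consequently, $\mathbb E\,e^{\langle\boldsymbol b,\boldsymbol h\rangle}\le e^{q\|\boldsymbol b\|^2/2}$ for all $\boldsymbol b$.*

*Proof.* The claim is preserved by mixtures and by products over blocks, so consider one block. With $\boldsymbol b=\boldsymbol a/q$, we must show that

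$$Z:=\log\mathbb E_\epsilon\prod_i\cosh(b_i)(1+\epsilon\theta_i\tanh b_i)\le\frac1q\sum_i\Lambda(qb_i).$$

Let $\phi(z)=\sum_{l\ge1}z^{2l}/(2l(2l-1))$ be the relative entropy of a sign of mean $z$ with respect to a uniform sign. Then $\phi(\tanh w)=I(w)$, and $\phi(\theta z)\le\theta^2\phi(z)$ for $|\theta|\le1$.

By the Gibbs variational formula and the concavity of the logarithm, there is $z\in(-1,1)$ such that

$$Z\le\sum_i\big[\Lambda(b_i)+\log(1+z\theta_i\tanh b_i)\big]-\phi(z)=\sum_i\big[\Lambda(b_i+w_i)-\Lambda(w_i)\big]-\phi(z),$$

where $\tanh w_i=z\theta_i$. Let $q'=1+1/\sigma$ be the conjugate exponent of $q$. Convexity gives $\Lambda(b+w)\le\Lambda(qb)/q+\Lambda(q'w)/q'$. Moreover,

$$\frac{\Lambda(q'w)}{q'}-\Lambda(w)=\int_1^{q'}\frac{I(tw)}{t^2}\,dt\le\frac{I(w)}\sigma .$$

Finally, $\sum_iI(w_i)\le\sum_i\theta_i^2\phi(z)\le\sigma\phi(z)$. These bounds give the first claim. The second follows from $\Lambda(t)\le t^2/2$. ∎

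For a subspace $\mathcal A\subset\mathbb R^n$, write $F_{\mathcal A}(\boldsymbol h)=\sup_{\boldsymbol a\in\mathcal A}\ell_{\boldsymbol a}(\boldsymbol h)$. We now control this supremum at a cost that does not depend on $n$.

**Lemma 2.** *If $\boldsymbol h$ is $\sigma$-hidden, $\dim\mathcal A\le k$ and $u\ge1$, then*

$$\mathbb P(F_{\mathcal A}(\boldsymbol h)>u)\le(11ku)^{4k}e^{-u/(1+\sigma)}.$$

*Proof.* Write $q=1+\sigma$ and $\mathcal A_u=\{\boldsymbol a\in\mathcal A:\sum_iI(a_i)\le u\}$. Suppose that $\ell_{\boldsymbol a}(\boldsymbol h)>u$, and let $t\in(0,1)$ be the first value with $\ell_{t\boldsymbol a}(\boldsymbol h)=u$. The derivative in $t$ is nonnegative there, so

$$\sum_iI(ta_i)=\ell_{t\boldsymbol a}(\boldsymbol h)-t\,\partial_t\ell_{t\boldsymbol a}(\boldsymbol h)\le u.$$

It thus suffices to bound the probability that $\ell_{\boldsymbol a}(\boldsymbol h)\ge u$ for some $\boldsymbol a\in\mathcal A_u$. Every such $\boldsymbol a$ satisfies $\sum_i\min(a_i^2,1)\le4u$.

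View the $n$ coordinates as linear forms on $\mathcal A$. Any finite family of such forms has a subfamily of size at most $k$ that generates the others with coefficients in $[-1,1]$. To see this, take a basis of maximal determinant in their span and apply Cramer's rule. Remove such a subfamily $\lfloor4u\rfloor+1$ times in succession, and let $H$ be the set of removed indices. Then $|H|\le p:=\lceil5ku\rceil\le6ku$.

For $\boldsymbol a\in\mathcal A_u$, at most $4u$ coordinates have $|a_i|\ge1$, so one of the subfamilies contains none of them. Hence $|a_i|\le k$ outside $H$, and

$$\|\boldsymbol a_{H^c}\|\le\varrho:=2k\sqrt u .$$

We now round $\boldsymbol a$ to a vector $\boldsymbol b$. For $i\in H$, set $\tanh b_i=\lfloor p\tanh a_i\rfloor/(p+1)$. Then

$$1+h_i\tanh a_i\le(1+1/p)(1+h_i\tanh b_i),$$

so rounding on $H$ lowers $\ell$ by at most 1. The vector $\boldsymbol b_H$ is determined by at most $2p^2$ affine inequalities on $\mathcal A$. By the standard count of such patterns in dimension $k$, it takes at most $(2p^2+1)^k$ values.

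Let $\Pi$ be the orthogonal projection on $\{\boldsymbol a_{H^c}:\boldsymbol a\in\mathcal A\}$. Choose $\boldsymbol b_{H^c}$ closest to $\boldsymbol a_{H^c}$ in a $1/\varrho$-net of the ball of radius $\varrho$ in this subspace. The net needs at most $(1+2\varrho^2)^k$ points. The function $\sum_i\Lambda(a_i)$ is $\varrho$-Lipschitz on the ball. Therefore $\ell_{\boldsymbol b}(\boldsymbol h)\ge\ell_{\boldsymbol a}(\boldsymbol h)-3$ whenever $\|\Pi\boldsymbol h\|\le\varrho$.

The second claim of Lemma 1, applied in an orthonormal basis of the subspace, gives $\mathbb P(\|\Pi\boldsymbol h\|>\varrho)\le2ke^{-u/q}$. The first claim gives $\mathbb P(\ell_{\boldsymbol b}(\boldsymbol h)\ge u-3)\le e^3e^{-u/q}$ for each $\boldsymbol b$. A union bound concludes, because $e^3(657k^4u^3)^k+2k\le(11ku)^{4k}$. ∎

The last lemma is a reverse Chernoff bound, proved by the classical method of exponential tilting.

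**Lemma 3.** *Let $W=\{\boldsymbol h\in\{-1,1\}^n:A\boldsymbol h\notin\mathcal K\}$ with $\mathcal K$ convex, and let $\mathcal A$ be the row space of $A$. For every $\boldsymbol h\in W$,*

$$P_0(W)\ge\exp\Big(-\big(\sqrt{F_{\mathcal A}(\boldsymbol h)}+5\big)^2\Big).$$

*Proof.* We may assume that $W$ is not the whole cube. The convex hull of $\{A\boldsymbol g:\boldsymbol g\in\{-1,1\}^n\setminus W\}$ is a compact subset of $\mathcal K$, so it can be strictly separated from $A\boldsymbol h$. This gives $\boldsymbol a\in\mathcal A$ such that $W$ contains every vertex $\boldsymbol g$ with $\langle\boldsymbol a,\boldsymbol g\rangle\ge\langle\boldsymbol a,\boldsymbol h\rangle$.

Put $u=F_{\mathcal A}(\boldsymbol h)$ and $w=(\sqrt u+3)^2$. If $|\operatorname{supp}\boldsymbol a|\log2\le w$, the vertices agreeing with $\boldsymbol h$ on this support show that $P_0(W)\ge e^{-w}$.

Otherwise, rescale $\boldsymbol a$ by a positive factor so that $\sum_iI(a_i)=w$. Under the law $Q=e^{\ell_{\boldsymbol a}}P_0$, the variable $\ell_{\boldsymbol a}$ has mean $w$ and variance $\sum_ia_i^2\operatorname{sech}^2a_i\le2w$. By Chebyshev's inequality, the set $E=\{|\ell_{\boldsymbol a}-w|\le3\sqrt w\}$ has $Q(E)\ge7/9$.

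On $E$ we have $\ell_{\boldsymbol a}\ge w-3\sqrt w\ge u\ge\ell_{\boldsymbol a}(\boldsymbol h)$, so $E\subset W$. Hence

$$P_0(W)\ge\tfrac79e^{-w-3\sqrt w}\ge e^{-(\sqrt w+2)^2}.\qquad∎$$

*Proof of Theorem 1.* Let $j_1,\dots,j_m$ be the relevant positions. Define the *reference run* by deleting these positions from every set $J$ that the wrapper submits. If a set becomes empty, the run stops with a fixed output. Let $\hat f_0$ be the output of the reference run.

For each call $t$ of that run, let $W_{t,l}$ be the set of columns that, placed at $j_l$, would be preferred to the reference answer. This set is empty if $j_l\notin J$. It is the whole cube if $j_l\in J$ and there is no reference answer. Otherwise its complement has the form $\{\Psi(A\boldsymbol h)\le z\}$ or $\{\Psi(A\boldsymbol h)<z\}$. In all cases Lemma 3 applies to it.

These sets are independent of the relevant columns. Suppose that, for every $l$, the $l$-th relevant column lies outside $W_l=\bigcup_tW_{t,l}$. Then induction on $t$ shows that the actual run equals the reference run.

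We claim that

$$\mathbb E\,P_0(W_l)\le\frac T{d-m+1}\le\frac{2T}d.\tag{3}$$

To see this, put a fresh uniform column at $j_l$ and run the wrapper with only the other $m-1$ positions deleted. If that column lies in $W_l$, this run returns $j_l$ at the first call whose set $W_{t,l}$ contains it. Given the other positions, however, the $d-m+1$ available columns are independent and uniform, whatever the value of $j_l$. The run is thus independent of $j_l$, which is uniform among these positions. At most $T$ positions are returned, and (3) follows.

By Markov's inequality, all $l$ satisfy $P_0(W_l)\le e^{-v}$, except with probability $2mTe^v/d$. In that case, Lemma 3 shows that $F_{\mathcal A}>(\sqrt v-6)^2$ on each $W_{t,l}$, where $\mathcal A$ is the row space of call $t$. Conditionally on the positions and the reference run, Lemma 2 and a union bound over $t$ and $l$ give (1).

Now assume (2), write $L=L(m)$, and take $v=0.55V$. The first term of (1) is at most $2d^{-0.05}$. For large $d$ we have $(\sqrt v-6)^2\ge V/2$, and (2) gives $(1+\sigma)L\le0.45V$. The second term is then at most $e^{L-L/0.9}=e^{-L/9}$. As $L\ge4\log V$, the sum is below $0.01$ for $d\ge d_0$. ∎

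### A.2 Proof of Theorem 2

Put $\omega=\operatorname{tr}\Sigma/V$, $L=\log\min(T,d)\in[1,V]$ and $\Gamma^2=\|\Sigma\|+\operatorname{tr}\Sigma/L$. Then

$$\|\Omega\|\le\Gamma^2\le2V\omega,\qquad\lambda\Gamma=26\,\delta_T .$$

Write $\|\boldsymbol z\|_*=\|\Omega^{-1/2}\boldsymbol z\|$ for the dual norm of $\|\cdot\|_\Omega$.

**Lemma 4.** *Let $\boldsymbol G_1,\dots,\boldsymbol G_d\in\mathbb R^M$ and $\kappa=\max_j\|\boldsymbol G_j\|>0$. Let $\hat\jmath$ maximize $|\langle\boldsymbol\beta,\boldsymbol G_j\rangle|$, where $\boldsymbol\beta$ is standard Gaussian. Then $\|\boldsymbol G_{\hat\jmath}\|_*\ge\kappa/(10\Gamma)$ with probability at least $1/(4\sqrt T)$.*

*Proof.* Let $\rho=\kappa/(10\Gamma)$ and $D=\{j:\|\boldsymbol G_j\|_*<\rho\}$. Write $\boldsymbol\beta=Z\boldsymbol e+\boldsymbol\beta'$, where $\boldsymbol e$ is the unit vector along a longest $\boldsymbol G_j$ and $\boldsymbol\beta'\perp\boldsymbol e$.

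For $j\in D$, we have $\boldsymbol G_j=\Sigma^{1/2}\boldsymbol p_j+\sqrt\omega\,\boldsymbol q_j$, where $\boldsymbol p_j=\Sigma^{1/2}\Omega^{-1}\boldsymbol G_j$ and $\boldsymbol q_j=\sqrt\omega\,\Omega^{-1}\boldsymbol G_j$ have norm at most $\rho$. Hence

$$\mathbb E\max_{j\in D}|\langle\boldsymbol\beta',\boldsymbol G_j\rangle|\le\rho\sqrt{\operatorname{tr}\Sigma}+\rho\sqrt{2\omega\log(2d)}\le3\rho\Gamma\sqrt L .$$

With probability at least $1/2$, this maximum is at most $6\rho\Gamma\sqrt L$. Independently, $|Z|\ge\sqrt{L/2}$ with probability at least $e^{-L/2}/2\ge1/(2\sqrt T)$. On both events, every $j\in D$ satisfies

$$|\langle\boldsymbol\beta,\boldsymbol G_j\rangle|\le(1+6\sqrt2)|Z|\rho\Gamma<|Z|\kappa .$$

The longest vector has score $|Z|\kappa$, so $\hat\jmath\notin D$. ∎

*Proof of Theorem 2.* Write $f=f_P$, with coefficients $\boldsymbol\gamma_j$, and let $\|\cdot\|_n$ be the empirical counterpart of $\|\cdot\|_P$.

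*Step 1: the noise.* Let $\boldsymbol\xi_i=\psi(y_i)-f(\boldsymbol x_i)$ and $\boldsymbol\zeta_j=n^{-1}\sum_ix_{ij}\boldsymbol\xi_i$. We use the following consequence of Bousquet (2002). If $\bar{\boldsymbol w}$ is the mean of $n$ independent copies of a centered vector with norm at most $b$ and covariance at most the identity, then with probability at least $1-e^{-t}$,

$$\|\bar{\boldsymbol w}\|\le2\,\mathbb E\|\bar{\boldsymbol w}\|+\sqrt{2t/n}+4bt/(3n).$$

Apply this to the vectors $x_{ij}\Omega^{-1/2}\boldsymbol\xi_i$, with $t=3V$. We have $\operatorname{Cov}(\boldsymbol\xi_i)\preceq\Sigma$ and $\mathbb E\|\boldsymbol\zeta_j\|_*^2\le\operatorname{tr}(\Omega^{-1}\Sigma)/n\le V/n$. Assumption 2 gives $b=2R/\sqrt\omega\le2\sqrt{n/V}$. Therefore, with probability at least $1-d^{-2}$,

$$\max_j\|\boldsymbol\zeta_j\|_*\le\lambda/2.\tag{4}$$

*Step 2: the optimization.* Condition on the sample. Let $\hat{\boldsymbol\gamma}$ be the coefficients of $g_t$, and set

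$$\Delta_t=\mathcal O(\hat{\boldsymbol\gamma})-\frac1{2n}\sum_i\|\boldsymbol\xi_i\|^2,\qquad\boldsymbol G_j=\frac1n\sum_ix_{ij}\big(\psi(y_i)-g_t(\boldsymbol x_i)\big).$$

The sequence $\Delta_t$ is nonincreasing. Optimality of $\hat{\boldsymbol\gamma}$ under rescaling gives $\sum_j\langle\boldsymbol G_j,\hat{\boldsymbol\gamma}_j\rangle=\lambda\sum_j\|\hat{\boldsymbol\gamma}_j\|_\Omega$. By convexity of the squared loss, it follows that

$$\Delta_t\le\sum_j\langle\boldsymbol G_j,\boldsymbol\gamma_j\rangle\le\kappa B,\qquad\kappa=\max_j\|\boldsymbol G_j\|.$$

Suppose that $\Delta_t>20\lambda\Gamma B$, so that $\rho=\kappa/(10\Gamma)>2\lambda$. Call the next iteration a success if its index $j$ has $\|\boldsymbol G_j\|_*\ge\rho$. By Lemma 4, this has conditional probability at least $1/(4\sqrt T)$.

On a success, adding $z\,\Omega^{-1}\boldsymbol G_j/\|\boldsymbol G_j\|_*$ to $\hat{\boldsymbol\gamma}_j$, with $z\ge0$, lowers $\mathcal O$ by at least $z(\rho-\lambda)-z^2/(2\omega)$. Taking $z=\omega\rho/2$ shows that

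$$\Delta_t-\Delta_{t+1}\ge\frac{\omega\rho^2}8\ge\frac{\Delta_t^2}{1600VB^2}.$$

Each success therefore makes $\Delta$ nonpositive or raises $1/\Delta$ by at least $1/(1600VB^2)$. After at most $CVs$ successes, $\Delta\le20\lambda\Gamma B$. The expected number of iterations needed is at most $4CVs\sqrt T$, which is at most $T/20$ by Assumption 3. Thus $\Delta_T\le20\lambda\Gamma B$ with probability at least $0.95$.

*Step 3: the prediction error.* Expanding the square gives

$$\Delta_T=\tfrac12\|g_T-f\|_n^2-\sum_j\langle\boldsymbol\zeta_j,\hat{\boldsymbol\gamma}_j-\boldsymbol\gamma_j\rangle+\lambda\sum_j\|\hat{\boldsymbol\gamma}_j\|_\Omega .$$

With (4), we obtain $\|g_T-f\|_n^2+\lambda\sum_j\|\hat{\boldsymbol\gamma}_j\|_\Omega\le41\lambda\Gamma B$. Hence

$$\|g_T-f\|_n^2\le CB\delta_T,\qquad\sum_j\|\hat{\boldsymbol\gamma}_j-\boldsymbol\gamma_j\|\le CB\sqrt V.\tag{5}$$

We now apply Theorem 1 of Srebro, Sridharan and Tewari (2010) to the loss $t\mapsto t^2$ and the unit $\ell_1$-ball, whose Rademacher complexity is at most $\sqrt{2\log(2d)/n}$. It shows that, with probability at least $0.95$, all $\boldsymbol b\in\mathbb R^d$ satisfy

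$$\mathbb E\langle\boldsymbol b,X\rangle^2\le\frac2n\sum_i\langle\boldsymbol b,\boldsymbol x_i\rangle^2+C\|\boldsymbol b\|_1^2\frac{V\log^3n}n .$$

Apply this to each of the $M$ components of $g_T-f$ and sum. By Minkowski's inequality, the squared $\ell_1$-norms add up to at most $(\sum_j\|\hat{\boldsymbol\gamma}_j-\boldsymbol\gamma_j\|)^2$. The result follows from (5). The total failure probability is at most $d^{-2}+0.1<1/4$. ∎

### A.3 Proof of Theorem 3

Since $B^2\le\|\Sigma\|$ and $n\ge V^3\log^6n$, the second term in Theorem 2 is at most $B\sqrt{\|\Sigma\|V/n}$. This proves the upper bound. Running Algorithm 1 with a sufficiently large budget, exceeding $d$, also gives $\mathcal E_\infty(\mathcal P(B))\le CB\delta_d$. Moreover,

$$\frac{\delta_T^2}{\delta_d^2}=\frac{1+r/\log T}{1+r/V}\ge\frac{\min(r,V)}{2\log T}.$$

It remains to prove the lower bound $cB\delta_T$ on $\mathcal P_1(B)$, for all estimators when $r\le\log T$ and for wrappers otherwise.

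*The family of laws.* Let $\bar\psi(u)=\mathbb E[\psi(Y)\mid U=u]$. Take a set $S$ of size $m$, a centered function $\chi:\{1,\dots,N\}\to[-1,1]$ and $0<\theta\le1/m$. Give $(X,U)$ the density

$$1+\theta\chi(u)\sum_{j\in S}x_j$$

with respect to the uniform law, and draw $Y$ from its original conditional law given $U$. Then $X$ is uniform, $Y$ has the prescribed law, and $\mathbb E[X_j\mid U,Y]=\theta\chi(U)$ for $j\in S$. The regression function is

$$f(\boldsymbol x)=\theta\,\boldsymbol v_\chi\sum_{j\in S}x_j,\qquad\boldsymbol v_\chi=\mathbb E[\chi(U)\bar\psi(U)].$$

In each case below we define a number $a>0$ with $a^2\ge\|\Sigma\|/(4N)$. We then set $m=\lceil Ks\rceil$ and $\theta=B/(4ma)$, where $K$ is a large absolute constant, fixed before $d_0$. These choices give

$$m\theta\le\tfrac12,\qquad\theta\le\frac{\delta_T}{4Ka},\qquad m\le2K\sqrt T\le\sqrt d,\qquad\frac{B^2}m\ge\frac{B\delta_T}{2K}.$$

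*Case $r\le\log T$.* Let $\boldsymbol e$ be a leading unit eigenvector of $\bar\Sigma$, and take $\chi=\langle\boldsymbol e,\bar\psi\rangle/\sqrt{N\|\bar\Sigma\|}$. Then $\mathbb E\chi(U)^2=1/N$, so $|\chi|\le1$. Put $a=\|\boldsymbol v_\chi\|=\sqrt{\|\bar\Sigma\|/N}$. All the resulting laws belong to $\mathcal P_1(B)$.

There is a family of sets $S$ with pairwise symmetric differences of size at least $m/2$ and log-cardinality at least $cm\log(d/m)\ge cmV/2$ (Massart, 2007, Lemma 4.10). The corresponding regression functions have squared distances at least $B^2/(32m)$.

Bound the relative entropy of one observation by its chi-square divergence. The law of the sample is then within relative entropy $nm\theta^2/N\le mV/(2K^2)$ of the law with $\theta=0$. For large $K$, Fano's inequality shows that every estimator has error at least $B^2/(128m)$ with probability at least $1/2$ for some $S$.

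*Case $r>\log T$.* A uniformly random pair of distinct values $u,u'$ satisfies $\mathbb E\|\bar\psi(u)-\bar\psi(u')\|^2=2N\operatorname{tr}\bar\Sigma/(N-1)$. By averaging, there are $\lfloor N/2\rfloor$ disjoint pairs $(u_l,u_l')$ with

$$\sum_l\|\bar\psi(u_l)-\bar\psi(u_l')\|^2\ge N\operatorname{tr}\bar\Sigma .$$

Draw $S$ uniformly, and let $\chi=\sum_l\epsilon_l(\mathbf 1_{u_l}-\mathbf 1_{u_l'})$ with independent uniform signs. Put $a^2=\mathbb E\|\boldsymbol v_\chi\|^2\ge\operatorname{tr}\Sigma/(4N)$.

As $\mathbb E\|\boldsymbol v_\chi\|^4\le3a^4$, the Paley–Zygmund and Markov inequalities show that $E=\{a/2\le\|\boldsymbol v_\chi\|\le4a\}$ has probability at least $3/16-3/256>1/6$. On $E$, the law belongs to $\mathcal P_1(B)$ and $\|f\|_P^2\ge B^2/(64m)$.

The inequalities $\|\Sigma\|V/n\le\delta_T^2\le B^2\le\|\Sigma\|/N$ give $n\ge NV$. Recall that a binomial variable $Z$ satisfies

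$$\mathbb P(Z\ge t)\le2^{-t}\quad\text{for }t\ge6\,\mathbb EZ.\tag{6}$$

Except with probability $d^{-7}$, each pair therefore contains at most $12n/N$ observations. Conditionally on such values of $(U_i,Y_i)_{i\le n}$, the relevant columns are $\sigma$-hidden with

$$\sigma=\frac{12n\theta^2}N\le\frac{6V}{K^2\log T}.$$

For $k=2$ and large $d$, we have $L(m)\le1.5\log T+17\log V$. This is at most $0.4V$ because $T\le d^{1/4}$, and at most $10\log T$ because $T\ge V^2$. Condition (2) thus holds for $K\ge35$. By Theorem 1, the output differs from $\hat f_0$ with probability at most $0.02$.

The pair $(S,\hat f_0)$ is independent of the signs. Reversing all signs preserves $E$ and the law of $X$, and replaces $f$ by $-f$. At least one of $\|\hat f_0-f\|_P$ and $\|\hat f_0+f\|_P$ is at least $\|f\|_P$. Conditionally on $E$, the wrapper therefore has error at least $B^2/(64m)$ with probability at least $1/2-6\times0.02>1/4$. The same holds for some fixed law in $\mathcal P_1(B)$. ∎

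### A.4 Proof of Theorem 4

For $j\in S$, let $\theta=\mathbb E[X_j\operatorname{maj}_S(X)]=\mathbb E|\sum_{l\in S}X_l|/m$. Comparison with the second and fourth moments gives $1/(3m)\le\theta^2\le1/m$. If $\chi_l(y)$ is the $l$-th coordinate of $\pi^{-1}(y)$, then $\mathbb E[X_j\mid Y]=\theta\chi_l(Y)$ for $j\in S_l$.

*Part 1.* Draw the sets and $\pi$ uniformly. The labels are uniform and independent of the instance. Each $\chi_l$ is a uniform balanced sign function. It can be generated by pairing the classes uniformly at random and orienting each pair independently.

By (6), with probability at least $0.99$ all classes have at most $\max(6n/M,b+7)$ observations. Given such labels, each relevant column is $\sigma$-hidden with

$$\sigma=\frac2m\max\Big(\frac{6n}M,b+7\Big)\le\max\Big(\frac V{20L},\frac18\Big)=\frac V{20L}.$$

By Theorem 1, the output equals $\hat f_0$ except with total probability $0.02$. The predictor $\hat f_0$ and the sets are jointly independent of $\pi$, so the average accuracy of $\hat f_0$ is exactly $1/M$.

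*Part 3.* There are at most $d^{bm}M!$ instances. A classifier with error above $0.01$ agrees with the whole sample with probability at most $e^{-n/100}$. By a union bound, with probability at least $0.99$, every instance consistent with the sample has accuracy at least $0.99$.

*Part 2.* With probability at least $0.99$, all classes appear. Condition on such labels, and let $\Pi$ be the orthogonal projection on the span of the $M$ class indicators. Maximizing $\|\Pi\boldsymbol x^j\|$ is a call of width $M$.

An irrelevant column has $\mathbb E\|\Pi\boldsymbol x^j\|^2=M$. As $n\ge2M$, a relevant column has

$$\mathbb E\|\Pi\boldsymbol x^j\|^2=M+(n-M)\theta^2\ge M+\frac n{6m}.$$

A convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by more than $t$ with probability at most $4e^{-t^2/16}$ (Talagrand, 1996). With probability at least $0.99$, every $\|\Pi\boldsymbol x^j\|$ is thus within $C'\sqrt V$ of its root mean square, for an absolute constant $C'$.

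The assumed sample size gives $\sqrt{M+n/(6m)}-\sqrt M>2C'\sqrt V$. Hence $bm$ calls, each excluding the previous answers, return exactly the relevant columns. At most $b^{bm}M!$ instances remain. Since $b\log b\le C\sqrt M$, the argument of Part 3 applies to them. ∎

### A.5 Proof of Theorem 5

Let $N=\max\{2,\lceil(4nL/(mV))^{1/3}\rceil\}$, and split $[0,1]$ into $N$ equal intervals. On the $l$-th interval, set $\chi(y)=\epsilon_l\sin(2\pi Ny)/(2\pi N)$, with independent uniform signs. This function is 1-Lipschitz and centered, and $\int\chi^2=1/(8\pi^2N^2)$. Draw $S$ uniformly.

The labels are uniform, and $\mathbb E[X_j\mid Y]=\theta\chi(Y)$ for $j\in S$, with $\theta^2\le1/m$ as in Section A.4. By (6), with probability at least $0.99$ over the labels, the relevant columns are conditionally $\sigma$-hidden with

$$\sigma=\frac{\max\{6n/N,\log_2(100N)\}}{4\pi^2mN^2}\le\max\Big(\frac V{20L},\frac18\Big)=\frac V{20L}.$$

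Reversing the signs replaces $p-1$ by its opposite. As in Section A.3, Theorem 1 then shows that the error is at least $\int\chi^2$ with probability at least $0.48$. This proves the lower bound.

For the upper bound, take a net of the admissible functions $\chi$ with radius $n^{-1/3}$ in the supremum norm and log-cardinality at most $Cn^{1/3}$. Combining it with all sets $S$ gives a class $\mathcal G$ of uniformly bounded conditional densities, with $\log|\mathcal G|\le Cn^{1/3}+mV$. Minimize over $g\in\mathcal G$ the sample average of $\int g(y\mid X)^2dy-2g(Y\mid X)$.

Let $Z_g$ be the difference between the values of this contrast at $g$ and at $p$. It is bounded, its mean is the integrated squared error of $g$, and $\mathbb EZ_g^2\le C\,\mathbb EZ_g$. By Bernstein's inequality and a union bound, with probability at least $3/4$, all the sample means satisfy

$$|\bar Z_g-\mathbb EZ_g|\le\tfrac12\mathbb EZ_g+\frac{C\log(8|\mathcal G|)}n .$$

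Some $g\in\mathcal G$ has $\mathbb EZ_g\le n^{-2/3}$. The minimizer therefore has error at most $C(n^{-2/3}+mV/n)$. ∎
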